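\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{The Trade-off among Privacy, Participation and Communication in Non-Convex Federated Learning with Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning, only $r$ of $n$ devices upload in each round, and the server knows which ones. With secure aggregation, a record is then hidden by the noise of $r$ devices only, and the model is less accurate than one trained by a trusted curator. We determine how much communication it takes to recover this accuracy for smooth non-convex objectives. Our scheme aggregates over groups of devices that span several rounds, and it arranges gradient differences in a binary tree so that large groups are seldom needed. Under the assumptions of Hu, Guo and Gong, it lowers the limiting error of their guarantee by a factor of order at least $\sqrt{n/r}$. We also prove a lower bound for all first-order protocols that tolerate collusion between the server and half of the devices. It allows local steps, stateful devices and an arbitrary trusted aggregator. In high dimension, the two bounds agree up to logarithmic factors, simultaneously in the accuracy, the privacy budget, the dimension, the local sample size, $n$ and $r$.
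\end{abstract}

\section{Introduction}
Phones, wearables and other edge devices hold data that are valuable for machine learning and too sensitive to collect. \emph{Federated learning} leaves these data in place and trains a model from updates that the devices send to a server \cite{fedavg}. Since uplink capacity is scarce, the server hears from only a small part of the population in each round, and the number of rounds is the main cost of training.

The updates can still disclose individual records. A common remedy combines differential privacy (DP) with secure aggregation \cite{secagg}: every device adds a little noise, and the server learns only a sum. This remedy fits poorly with partial participation. A sum over fewer devices needs relatively more noise, and sampling the devices does not amplify privacy against the server that samples them.

Hu, Guo and Gong \cite{hu} studied this setting with $n$ devices, $m$ records per device, $r$ uploads per round and $d$ parameters. Under $\rho$-zero-concentrated DP (zCDP), their bound on the squared gradient norm stays above order $\sqrt{d/(nrm^2\rho)}$ however long the training lasts. A trusted curator attains $\sqrt{d/(n^2m^2\rho)}$ \cite{zhang,wang}, and the $4/3$ power of this quantity when every sample loss is smooth \cite{arora,tran,diff2}. These rates extend to federated learning when all devices take part in every step \cite{diff2,lowyfl}, but then each step occupies $n/r$ rounds. To our knowledge, the best accuracy attainable with a given number of rounds and a given $r$ was not known.

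In this paper, we determine this trade-off up to logarithmic factors in high dimension. Normalize the gradient bound, the smoothness and the initial gap to one. Let $\kappa=\min\{1,m\alpha\}$ if only the local objectives are smooth, as in \cite{hu}, and let $\kappa=\alpha$ if every sample loss is smooth. Up to logarithmic factors, gradient norm $\alpha$ is attainable under $(\epsilon,\delta)$-DP exactly when $\alpha^4\ge d\kappa/(nm\epsilon)^2$, and the optimal number of rounds is then
\begin{equation}\label{eq:headline}
T=\widetilde\Theta\left(\frac1{\alpha^2}+\frac{\min\{\sqrt n,1/\alpha\}}{r\alpha^2}+\frac Wr+\frac{W^2}{nr}\right),
\qquad W=\frac{\kappa\sqrt d}{m\epsilon\alpha^3}.
\end{equation}
The first two terms are familiar from non-private optimization. The last two are the cost of privacy when participation is visible, and they are our subject. Our contributions are the following.
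\begin{itemize}
\item We give a scheme without a trusted server that attains \eqref{eq:headline} in every dimension. For every $r$ it reaches the curator's rates quoted above, which removes the factor $\sqrt{n/r}$ from the guarantee of \cite{hu}.
\item We show that these rates do not require all devices at every step. For smooth sample losses and $n\ge\alpha^{-2}$, our scheme reaches them with $\widetilde{\mathcal O}(n/\alpha)$ uploads in total, whereas full participation uses order $n/\alpha^2$.
\item We prove the matching lower bound, which is the main technical part of the paper. It holds in high dimension for protocols that access the data through polynomially many loss and gradient evaluations and tolerate a coalition of half of the devices.
\end{itemize}

Section~\ref{sec:pre} recalls the privacy notions, Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:scheme} describes the scheme. Sections~\ref{sec:priv}, \ref{sec:conv} and~\ref{sec:opt} treat its privacy, convergence and optimality. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:con} concludes. All proofs are in the appendix.

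\section{Preliminaries}\label{sec:pre}
Two datasets are adjacent if one is obtained from the other by replacing a single record.

\begin{definition}[DP and zCDP \cite{dworkroth,bun}]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(D')\in\mathcal S]+\delta$ for all adjacent $D,D'$ and all events $\mathcal S$. It is $\rho$-zCDP if, for all adjacent $D,D'$ and all $a>1$, the R\'enyi divergence of order $a$ of $\mathcal M(D)$ from $\mathcal M(D')$ is at most $a\rho$.
\end{definition}

Both notions are preserved by post-processing. We use three results of Bun and Steinke \cite{bun}.

\begin{lemma}\label{lem:gauss}
Adding $\mathcal N(0,\sigma^2\mathbf I_d)$ to a function with $\ell_2$-sensitivity $S$ is $S^2/(2\sigma^2)$-zCDP.
\end{lemma}
\begin{lemma}\label{lem:comp}
The adaptive composition of a $\rho_1$-zCDP and a $\rho_2$-zCDP mechanism is $(\rho_1+\rho_2)$-zCDP.
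\end{lemma}
\begin{lemma}\label{lem:convert}
A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
\end{lemma}

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. The map $\clip_a$ is the projection onto the centered Euclidean ball of radius $a$.

\section{System Modeling and Problem Formulation}\label{sec:model}
\subsection{Federated Learning System}
There are $n\ge2$ devices, and device $i$ holds a dataset $D_i$ of $m$ records. The objective is
\[
f(\bth)=\frac1n\sum_{i=1}^nf_i(\bth),\qquad f_i(\bth)=\frac1m\sum_{\xi\in D_i}l(\bth,\xi),\qquad\bth\in\R^d .
\]
In round $t$, the server selects a set $\Omega_t$ of at most $r$ devices and sends them a message. These devices compute locally and upload their results. We place no bound on the dissimilarity of the local objectives beyond what the following assumptions imply.

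\begin{assumption}[Bounded gradients]\label{as:lip}
$\|\nabla l(\bth,\xi)\|\le G$ for every $\bth$ and every record $\xi$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and every $\nabla l(\cdot,\xi)$ is $\bar L$-Lipschitz, where $L\le\bar L\le\infty$.
\end{assumption}

The case $\bar L=\infty$ is the setting of \cite{hu}, and the case $\bar L=L$ is that of \cite{arora,diff2}. We start at $\bth^0=\mathbf 0$. A protocol is \emph{$\alpha$-accurate} if its output satisfies $\E\|\nabla f(\hat\bth)\|^2\le\alpha^2$ whenever both assumptions hold and $f(\bth^0)-\inf f\le\Delta$. We consider $\alpha\le\min\{G,L\Delta/G\}$ and write
\begin{equation}\label{eq:params}
Q=\frac{L\Delta}{\alpha^2},\quad
\Lambda=\min\{\bar L,mL\},\quad
\kappa=\min\Big\{G,\frac{\Lambda\alpha}L\Big\},\quad
\Gamma_*=\min\Big\{\sqrt n,\frac G\alpha\Big\},\quad
W=\frac{Q\kappa\sqrt d}{m\alpha\sqrt\rho}.
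\end{equation}
Thus $Q\ge G/\alpha\ge1$ and $\alpha\le\kappa\le G$. Up to constants, $Q$ is the iteration count of gradient descent. Over one of its steps, a single record can alter the increment of a local gradient by order $\kappa/m$.

\subsection{Threat Model}
The server and the devices follow the protocol but try to learn about the records of others. We call a protocol \emph{$(\epsilon,\delta)$-private} if, for every coalition of at most $n/2$ devices fixed in advance, the joint view of the server and the coalition is $(\epsilon,\delta)$-DP with respect to the records of the remaining devices. This view contains their random coins, the coalition's computations, all messages they receive, and the sets $\Omega_t$. As in the analysis of \cite{hu}, selected devices do not drop out, and secure aggregation is an ideal operation on real vectors that reveals only their sum.

\section{Our Private Federated Learning Scheme}\label{sec:scheme}
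The scheme runs gradient descent with a private gradient estimate. We first describe what a device sends, and then how the messages are aggregated.

\subsection{Reducing Sensitivity with a Tree of Gradient Differences}
Choose $K=2^h$ with $16Q\le K<32Q$. Step $k\in\{1,\dots,K-1\}$ has \emph{level} $j=j(k)$ if $2^j$ is the largest power of two dividing $k$, and its \emph{parent} is $k^-=k-2^j$. Step $0$ has level $h$. The number $K_j$ of steps of level $j$ is at most $K2^{-j}$. At step $k\ge1$, the server estimates the change of the gradient since step $k^-$. Estimators of this kind appear in centralized private optimization \cite{asi,arora}.

Let $\bar\nabla l=\clip_G(\nabla l)$ and $s_k=\|\bth^k-\bth^{k^-}\|$. The contribution of device $i$ is
\begin{equation}\label{eq:message}
\mathbf u_i^0=\frac1m\sum_{\xi\in D_i}\bar\nabla l(\bth^0,\xi),\qquad
\mathbf u_i^k=\clip_{Ls_k}\Big(\frac1m\sum_{\xi\in D_i}\clip_{\bar Ls_k}\big(\bar\nabla l(\bth^k,\xi)-\bar\nabla l(\bth^{k^-},\xi)\big)\Big)\quad(k\ge1),
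\end{equation}
where $\clip_{\bar Ls_k}$ is omitted if $\bar L=\infty$. This takes at most two passes over $D_i$. Under Assumptions~\ref{as:lip} and~\ref{as:smooth}, no clipping is active. We calibrate the noise to
\[
S_0=2G/m,\qquad S_k=(2/m)\min\{2G,\Lambda s_k\}\quad(k\ge1).
\]

\subsection{Improving Model Utility with Aggregation across Rounds}
A step $k$ of level $j$ is served by a uniformly random group $\mathcal B_k$ of $n_j$ devices, which upload over $\lceil n_j/r\rceil$ rounds. The members use the pairwise masks of \cite{secagg,hu}, indexed by the step and summed over the whole group. The masks cancel only after the last upload, so the server learns one sum per group.

For $0\le j\le h$, define
\[
\kappa_j=\min\{G,2^j\kappa\},\quad\zeta_j=\min\{G,2^j\alpha\},\quad
\pi_j=\frac1{2(h+1)}+\frac{\kappa_j}{14\sqrt{2^jG\kappa}},\quad
A_j=\frac{128\,d\kappa_j^2}{m^2\rho\alpha^2\pi_j^2}.
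\]
Note that $\kappa_h=\zeta_h=G$. Level $j$ receives the share $\pi_j$ of the privacy budget and of the error budget. With $x=2^j\kappa/G$, we have $\kappa_j/\sqrt{2^jG\kappa}=\min\{x,1/x\}^{1/2}$. These numbers sum to at most $2/(1-2^{-1/2})<7$, so $\sum_j\pi_j\le1$.

Let $\ell=\ln(nK/\delta)$. The group sizes, participation caps and noise variances are
\begin{gather}
n_j=\min\left\{n,\left\lceil\max\left\{8\ell,\ \frac{16\zeta_j^2}{\pi_j\alpha^2},\ 2\sqrt{\ell A_j},\ \frac{6K_jA_j}n\right\}\right\rceil\right\},\label{eq:size}\\
P_j=\min\left\{K_j,\max\left\{4\ell,\frac{6K_jn_j}n\right\}\right\},\qquad
\sigma_k^2=\frac{2P_jS_k^2}{n_j\pi_j\rho}\quad\text{for }j=j(k).\label{eq:noise}
\end{gather}
The first entry of the maximum in \eqref{eq:size} guards against collusion, the second controls the sampling error, and the last two control the noise. Algorithm~\ref{alg} gives the full procedure.

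\begin{algorithm}[ht]
\caption{Private Federated Learning with Aggregation across Rounds}\label{alg}
\begin{algorithmic}[1]
\REQUIRE accuracy $\alpha$, privacy parameters $\rho,\delta$, uploads per round $r$
\STATE Server draws independent uniform groups $\mathcal B_k$ of sizes $n_{j(k)}$, for $0\le k<K$
\STATE If, for some $j$, a device lies in more than $P_j$ groups of level $j$, return $\bth^0$
\FOR{$k=0$ to $K-1$}
\STATE Over $\lceil|\mathcal B_k|/r\rceil$ rounds, server sends $\mathcal B_k$, $\bth^k$ and (if $k\ge1$) $\bth^{k^-}$ to the members of $\mathcal B_k$
\STATE When contacted, device $i$ draws $\mathbf b_i^k\sim\mathcal N(0,\sigma_k^2\mathbf I_d)$ and uploads $\mathbf u_i^k+\mathbf b_i^k$ under its mask
\STATE Server recovers $\bar{\mathbf u}^k=|\mathcal B_k|^{-1}\sum_{i\in\mathcal B_k}(\mathbf u_i^k+\mathbf b_i^k)$
\STATE $\mathbf g^k\gets\bar{\mathbf u}^0$ if $k=0$, and $\mathbf g^k\gets\mathbf g^{k^-}+\bar{\mathbf u}^k$ otherwise
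\STATE $\bth^{k+1}\gets\bth^k-\mathbf g^k/(2L)$
\ENDFOR
\STATE Return $\hat\bth$ drawn uniformly from $\bth^0,\dots,\bth^{K-1}$
\end{algorithmic}
\end{algorithm}

\section{Privacy Analysis}\label{sec:priv}
Every gradient in Algorithm~\ref{alg} is evaluated at a point known to the server. Given the past, each aggregate is therefore exactly a Gaussian mechanism. We bound its sensitivity and then compose over the groups that contain a given device. Because of the clipping, neither result needs Assumptions~\ref{as:lip} and~\ref{as:smooth}.

\begin{lemma}\label{lem:sens}
For fixed $\bth^0,\dots,\bth^k$, the sensitivity of $\mathbf u_i^k$ is at most $S_k$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:priv}.\end{IEEEproof}

\begin{theorem}[Privacy Guarantee]\label{thm:priv}
The view of the server in Algorithm~\ref{alg} is $\rho$-zCDP. Moreover, the algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},2\delta)$-private. In particular, for $\epsilon\le1$ and $\delta\le1/e$, the choice $\rho=\epsilon^2/(9\ln(1/\delta))$ makes it $(\epsilon,2\delta)$-private.
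\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:priv}.\end{IEEEproof}

\section{Convergence Analysis}\label{sec:conv}
\begin{theorem}[Convergence Guarantee]\label{thm:conv}
There is an absolute constant $C$ such that, if $\alpha\le\min\{G,L\Delta/G\}$ and
\begin{equation}\label{eq:floor}
\alpha^4\ge C\,\frac{dL\Delta G\kappa}{n^2m^2\rho},
\end{equation}
then Algorithm~\ref{alg} is $\alpha$-accurate. It uses at most $C(\ell Q\Gamma_*+\ell^{5/2}W+\ell^3W^2/n)$ uploads, and its number of rounds satisfies
\begin{equation}\label{eq:upper}
T\le C\left[Q+\frac1r\left(\ell Q\Gamma_*+\ell^{5/2}W+\ell^3\frac{W^2}n\right)\right].
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

To read Theorem~\ref{thm:conv} as a rate, take $G=L=\Delta=1$ and solve \eqref{eq:floor} and \eqref{eq:upper} for $\alpha$. With $T$ rounds we obtain
\begin{equation}\label{eq:rate}
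\E\|\nabla f(\hat\bth)\|^2\le
\widetilde{\mathcal O}\left(\frac1T+\min\Big\{\frac{\sqrt n}{rT},\frac1{(rT)^{2/3}}\Big\}+\min\{X^{1/3},\Lambda X^{1/2}\}\right)
+\mathcal O\left(\min\{Y^{1/2},(\Lambda Y)^{2/3}\}\right),
\end{equation}
where
\[
X=\frac{d}{m^2\rho\,rT\min\{n,rT\}},\qquad Y=\frac d{n^2m^2\rho}.
\]
The last term of \eqref{eq:rate} does not depend on $r$, and all other terms vanish as $T$ grows.

We compare this with \cite{hu}, where a device takes $\tau$ local steps with stepsize $\eta$ and noise variance $\sigma^2$. Some device participates at least $rT/n$ times, so the accounting of \cite[Theorem~1]{hu} requires $\sigma^2\ge2T\tau/(nm^2\rho)$. The bound of \cite[Theorem~2]{hu} is then at least
\[
\frac2{\eta T\tau}+\frac{\eta d\sigma^2}{2r}\ge\sqrt{\frac{8n}r}\;Y^{1/2}
\]
for all $\eta,\tau,T$. The limit of \eqref{eq:rate} is smaller by a factor of order at least $\sqrt{n/r}$, also when $\bar L=\infty$. This comparison takes the earlier bound as stated, although it omits the error caused by sampling devices. For example, let $n=2$, $r=\tau=1$, $f_{1,2}(\theta)=(\theta\mp1)^2/2$ and $\theta^0=0$, with no noise. That bound is then zero, while $\theta^1=\pm\eta$ is not stationary. We use no theorem of \cite{hu}.

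When \eqref{eq:floor} holds with equality, $W^2/n$ has order $nQ\kappa/G$, and $W$ has at most this order. The best accuracy of Theorem~\ref{thm:conv} is therefore reached in
\[
\widetilde{\mathcal O}\left(Q\Big(1+\frac{\Gamma_*+n\kappa/G}r\Big)\right)
\]
rounds. For $\bar L=L$, this is the accuracy of \cite{arora,diff2}, and $r\approx\Gamma_*+n\alpha/G$ devices per round suffice to reach it in $\widetilde{\mathcal O}(Q)$ rounds.

\section{Optimality of Our Approach}\label{sec:opt}
We next ask whether local steps or a more powerful aggregator can improve Theorem~\ref{thm:conv}. The following class allows both.

\begin{definition}[First-order protocol]
In each of $T$ rounds, the server adaptively selects at most $r$ devices and sends them arbitrary messages. A selected device adaptively queries the values and gradients of its own sample losses at arbitrary points, and this is its only access to its data. It then sends an arbitrary message to a trusted aggregator, which passes a message of its choice to the server. All parties may keep state and may hold correlated random coins that are independent of the data. The server produces the output. We write $M\ge1$ for a bound on the total number of queries.
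\end{definition}

This class contains the algorithm of \cite{hu}, methods with control variates or correlated noise, and protocols that use a shuffler. It contains Algorithm~\ref{alg} with $M\le2nmK$. Messages may have any length.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $c,C$ for which the following holds. Let $\ell_0=\ln(2nmQM)$, and suppose that
\begin{equation}\label{eq:regime}
L\Delta\le G^2,\qquad\alpha\le\frac{cL\Delta}G,\qquad0<\epsilon\le1,\qquad\delta\le\frac1{(8nm)^2},\qquad d\ge\frac{C\ell_0G^2}{\alpha^2\epsilon^2}.
\end{equation}
Put $\rho=\epsilon^2\ell_0$ in \eqref{eq:params}. If a first-order protocol is $(\epsilon,\delta)$-private and $\alpha$-accurate, then
\[
\alpha^4\ge c\,\frac{dL\Delta G\kappa}{n^2m^2\rho}
\qquad\text{and}\qquad
T\ge c\left[Q+\frac1r\left(Q\Gamma_*+W+\frac{W^2}n\right)\right].
\]
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{app:fun}--\ref{app:lower}.\end{IEEEproof}

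In the regime \eqref{eq:regime}, with $M$ and $1/\delta$ polynomial in the other parameters, Theorems~\ref{thm:priv}--\ref{thm:lower} establish \eqref{eq:headline}. No relation among $n$, $r$ and $m$ is required.

The proof forces a protocol through $J$ stages. Half of the devices hold noisy copies of a secret direction for each stage. The other half can recognize an estimate of that direction, and only they can unlock the next stage. The estimate thus appears in the view of a coalition that is not allowed to learn about the individual copies. At the same time, it must correlate with the copies on the devices selected during that stage. A tracing attack that ignores all other devices turns this into a bound on the number of uploads.

\section{Related Work}\label{sec:related}
Private gradient descent for non-convex objectives was analyzed in \cite{zhang,wang}, and gradient differences in the style of SPIDER \cite{spider} gave the faster rates of \cite{arora,tran,diff2}. Murata and Suzuki \cite{diff2} also save rounds when the local Hessians are similar, which we do not assume. Lowy, Ullman and Wright \cite{luw} improve the rate in low dimension using the exponential mechanism. Their method takes exponentially many queries, so it falls outside \eqref{eq:regime}.

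Without a trusted server, Lowy, Ghafelebashi and Razaviyayn \cite{lowyfl} treat non-convex losses with locally private messages or a shuffler, and Reshef and Levy \cite{reshef} treat convex losses under partial participation. Amplification by device sampling requires hiding the participants, for example through dummy uploads or anonymous aggregation \cite{hasircioglu,talwar}. Our results concern the case in which they are not hidden.

The closest lower bound is due to Menart and Nikolov \cite{menart}. For non-smooth convex losses, they prove that an oracle whose individual responses satisfy zCDP imposes a query cost that grows with the dimension and is larger for small batches. Our term $W$ is analogous to their $\sqrt d/(\alpha^2\sqrt\rho)$. Their model has no privacy budget for the whole run and excludes adaptive queries within a batch. Our term $W^2/n$ arises from sharing one budget among all stages, and our model allows such queries.

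We claim no novelty for the non-private terms $Q$ and $Q\Gamma_*/r$. Upper bounds of this form appear in \cite{patel,cheng}, and related lower bounds appear in \cite{carmon,arjevani,patel}. Peng, Tang and Jia \cite{peng} proved the $\sqrt nQ$ lower bound for individually smooth finite sums.

Several of our tools are also known. The tree estimator descends from private continual counting \cite{dnpr,chan} through \cite{asi,arora}, and buffering uploads before aggregation was proposed in \cite{fedbuff}. Our hard instance adapts the chains of hidden directions and smooth progress indicators of \cite{carmon,arjevani}, and it divides the chain between two sets of devices as in \cite{arjevanishamir}. The tracing statistic follows the fingerprinting method \cite{buv,dssuv}. Our additions are the allocation of group sizes and budgets under visible participation, and a tracing argument across stages that charges each record only for the stages in which its device was selected.

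\section{Conclusions}\label{sec:con}
We have determined, up to logarithmic factors and in high dimension, the number of rounds needed for private non-convex federated learning when the server sees who participates. Partial participation need not cost accuracy, but it costs the rounds given by \eqref{eq:headline}. Our results are theoretical and rely on ideal secure aggregation without dropouts. The logarithmic gaps remain open, as do lower bounds in low dimension, for $L\Delta\gg G^2$, and without collusion.

\appendix
\subsection{Proofs of Lemma~\ref{lem:sens} and Theorem~\ref{thm:priv}}\label{app:priv}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:sens}]
The case $k=0$ is immediate. For $k\ge1$, each summand in \eqref{eq:message} has norm at most $\min\{2G,\bar Ls_k\}$, so replacing one moves the average by at most $2/m$ times this amount. The outer projection is non-expansive, and its range has diameter $2Ls_k$. The smaller of these two bounds is $S_k$.
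\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:priv}]
Condition on the groups, which are independent of the data. If the algorithm stops in line 2, it uses no data. Otherwise, consider a coalition, possibly empty, that excludes at least a quarter of every group. Change one record of a device $i$ outside the coalition.

At a step $k$ of level $j$, the adversary learns the sum of $\mathbf u_{i'}^k+\mathbf b_{i'}^k$ over the members $i'$ outside the coalition. Given the past, the law of this sum is unchanged if $i\notin\mathcal B_k$ or $S_k=0$. In the remaining case, Lemmas~\ref{lem:gauss} and~\ref{lem:sens} bound its zCDP parameter by
\[
\frac{S_k^2}{2(n_j/4)\sigma_k^2}=\frac{\pi_j\rho}{P_j}.
\]
Device $i$ lies in at most $P_j$ groups of level $j$, so Lemma~\ref{lem:comp} gives a total of at most $\sum_j\pi_j\rho\le\rho$. For the empty coalition this holds for every choice of groups, which proves the first claim.

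Now fix a coalition of at most $n/2$ devices. A group of size $n$ always has the required quarter. By Hoeffding's inequality for sampling without replacement, a smaller group lacks it with probability at most $e^{-n_j/8}\le\delta/K$. A union bound and Lemma~\ref{lem:convert} prove the second claim.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
We first analyze the algorithm without line 2. Let $\E_k$ denote expectation conditional on the groups and noises of the steps before $k$. Put
\[
\mathbf e^k=\bar{\mathbf u}^k-\frac1n\sum_{i=1}^n\mathbf u_i^k,\qquad
\Upsilon_0=\frac{\alpha^2}4,\qquad\Upsilon_k=\frac{\alpha^2}4+\frac{L^2s_k^2}{4^{j(k)}}\quad(k\ge1).
\]

\begin{lemma}\label{lem:var}
Under \eqref{eq:floor}, $\E_k\mathbf e^k=0$ and $\E_k\|\mathbf e^k\|^2\le2\pi_{j(k)}\Upsilon_k$.
\end{lemma}
\begin{IEEEproof}
The group is uniform and the noise is centered, which gives the first claim. Let $j=j(k)$. For $k\ge1$, we have $\|\mathbf u_i^k\|\le\min\{2G,Ls_k\}$ and $\kappa_j=\min\{G,2^j\Lambda\alpha/L\}$. Checking both branches of each minimum gives
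\[
\|\mathbf u_i^k\|^2\le\frac{16\zeta_j^2\Upsilon_k}{\alpha^2},\qquad S_k^2\le\frac{64\kappa_j^2\Upsilon_k}{m^2\alpha^2}.
\]
These bounds also hold for $k=0$. The variance due to sampling is zero if $n_j=n$. Otherwise it is at most $\max_i\|\mathbf u_i^k\|^2/n_j\le\pi_j\Upsilon_k$, by \eqref{eq:size}. By \eqref{eq:noise}, the noise contributes
\[
\frac{d\sigma_k^2}{n_j}\le\frac{P_jA_j}{n_j^2}\,\pi_j\Upsilon_k .
\]
It remains to show that $P_jA_j\le n_j^2$. If $n_j<n$, this follows from the last two entries in \eqref{eq:size}. If $n_j=n$, we use $P_j\le K2^{-j}$ and $\pi_j^2\ge\kappa_j^2/(196\cdot2^jG\kappa)$ to get
\[
P_jA_j\le\frac{128\cdot196\,dKG\kappa}{m^2\rho\alpha^2}\le n^2,
\]
where the last step uses $K<32Q$ and \eqref{eq:floor}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Since clipping is inactive, $\mathbf g^{k'}-\nabla f(\bth^{k'})$ is the sum of $\mathbf e^k$ over $k'$ and its ancestors. A given $k$ occurs in this sum exactly when $k\le k'<k+2^{j(k)}$. The $\mathbf e^k$ are martingale differences, so
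\[
\sum_{k<K}\E\|\mathbf g^k-\nabla f(\bth^k)\|^2=\sum_{k<K}2^{j(k)}\E\|\mathbf e^k\|^2 .
\]
Let $\Sigma=\sum_{k<K}\E\|\bth^{k+1}-\bth^k\|^2$, which is finite because the contributions and noise variances are bounded. The intervals $[k^-,k)$ of a fixed level $j<h$ are disjoint and have length $2^j$. By Cauchy--Schwarz, the sum of $\E s_k^2$ over that level is at most $2^j\Sigma$. Lemma~\ref{lem:var} now yields
\begin{equation}\label{eq:err}
\sum_{k<K}\E\|\mathbf g^k-\nabla f(\bth^k)\|^2\le2\sum_j\pi_j\Big(\frac{K\alpha^2}4+L^2\Sigma\Big)\le\frac{K\alpha^2}2+2L^2\Sigma .
\end{equation}
Smoothness, the stepsize $1/(2L)$ and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
\[
\|\nabla f(\bth^k)\|^2\le4L\big(f(\bth^k)-f(\bth^{k+1})\big)+\|\mathbf g^k-\nabla f(\bth^k)\|^2-2L^2\|\bth^{k+1}-\bth^k\|^2 .
\]
Summing over $k$ and applying \eqref{eq:err}, we obtain
\[
\frac1K\sum_{k<K}\E\|\nabla f(\bth^k)\|^2\le\frac{4L\Delta}K+\frac{\alpha^2}2\le\frac{3\alpha^2}4 .
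\]

We now restore line 2. The number of groups of level $j$ that contain a given device is binomial with $K_j$ trials and mean $K_jn_j/n$. A binomial variable exceeds $a$ with probability at most $2^{-a}$ whenever $a$ is at least six times its mean. Hence line 2 stops the algorithm with probability at most $n(h+1)2^{-4\ell}\le1/K$. Since $\|\nabla f(\bth^0)\|^2\le2L\Delta$, this adds at most $\alpha^2/8$ to the error. The algorithm is therefore $\alpha$-accurate.

Finally, there are at most $\sum_jK_jn_j$ uploads and $K+r^{-1}\sum_jK_jn_j$ rounds. From $1/\pi_j\le2(h+1)\le C\ell$ and $K_j\kappa_j\le K\kappa$, we get $K_j\sqrt{A_j}\le C\ell W$. We also have
\[
\sum_jK_j\min\Big\{n,\frac{16\zeta_j^2}{\pi_j\alpha^2}\Big\}\le C\ell K\sum_{j\ge0}2^{-j}\min\{\Gamma_*^2,4^j\}\le C\ell Q\Gamma_* .
\]
Substituting these bounds into \eqref{eq:size} gives $\sum_jK_jn_j\le C(\ell Q\Gamma_*+\ell^{5/2}W+\ell^3W^2/n)$, and \eqref{eq:upper} follows.
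\end{IEEEproof}

\subsection{The Functions Used for Theorem~\ref{thm:lower}}\label{app:fun}
From here on, the index $j$ denotes a stage. In any dimension, let $R(x)=\sqrt{1+\|x\|^2}-1$ and $p(x)=\nabla R(x)=x/\sqrt{1+\|x\|^2}$. Then $\|p\|<1$, and the first two derivatives of $p$ are bounded in operator norm by absolute constants. We write $Dp$ for the Jacobian.

\begin{lemma}\label{lem:block}
If $\|v\|=1$, $a\ge1$ and $\langle v,p(x)\rangle\le1/4$, then $\|p(x)-a\,Dp(x)v\|\ge3/16$.
\end{lemma}
\begin{IEEEproof}
Put $u=\langle v,p\rangle$ and $b=1-\|p\|^2\in(0,1]$. Then $Dp\,v=\sqrt b\,(v-up)$ and $1-u^2\ge b$. Hence
\[
\langle p-a\,Dp\,v,\ p-v\rangle=1-b-u+a\sqrt b\,(1-u^2-ub)\ge\tfrac34-b+\tfrac34b^{3/2}\ge\tfrac38,
\]
where the last step uses $b^{3/2}\ge(3b-1)/2$. The claim follows from $\|p-v\|\le2$.
\end{IEEEproof}

Fix $J\ge1$, $d_0=\lceil d/2\rceil$ and $d_1=\lfloor(d-d_0)/J\rfloor$. Write $x=(x_0,x_1,\dots,x_J)$ with $x_0\in\R^{d_0}$ and $x_j\in\R^{d_1}$ for $j\ge1$, ignoring any leftover coordinates. Given unit vectors $v_j\in\R^{d_0}$ and $w_j\in\R^{d_1}$ for $1\le j\le J$, set
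\[
u_j=\langle v_j,p(x_0)\rangle,\qquad y_j=\langle w_j,p(x_j)\rangle .
\]
Fix a smooth non-decreasing function $\omega$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Fix a smooth function $\psi$ that vanishes outside $(1/8,1/4)$ and has $\psi(3/16)=1$. Let $H(y)=C_0\max\{y-1/16,0\}^3$, with $C_0$ chosen so that $H'\ge1+6\|\omega'\|_\infty\|\psi\psi'\|_\infty$ on $[1/8,1]$. Define
\[
\chi=1-\omega\Big(\sum_{j=1}^J\psi(y_j)^2\Big),\qquad\iota=\min\{j:y_j<3/16\}.
\]
For $z=(z_1,\dots,z_J)\in(\R^{d_0})^J$, write $|z|=\max_j\|z_j\|$ and let
\begin{equation}\label{eq:hard}
\Phi(x)=\sum_{j=0}^JR(x_j)-\sum_{j=1}^JH(y_j)-\chi\,\omega(u_\iota)(1+y_\iota),\qquad
\Psi_z(x)=-\chi\,\langle z_\iota,p(x_0)\rangle .
\end{equation}
Terms that contain $\iota$ are zero when no such index exists. Note that $\Psi_z$ is linear in $z$. The \emph{$j$-truncations} of $\Phi$ and $\Psi_z$ are obtained by setting $v_i=0$ and $w_i=0$ for all $i\ge j$. In a $j$-truncation we have $\iota\le j$, so $z_{j+1},\dots,z_J$ play no role.

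\begin{lemma}\label{lem:fun}
The functions \eqref{eq:hard} are twice continuously differentiable, and there is an absolute constant $C_1\ge1$ for which the following hold.
\begin{enumerate}
\item[(a)] $\|\nabla\Phi\|\le C_1\sqrt J$, $\|\nabla^2\Phi\|\le C_1$, and $\|\nabla\Psi_z\|,\|\nabla^2\Psi_z\|\le C_1|z|$. If $|z|\le2$, then $\Phi+\Psi_z$ vanishes at the origin and is everywhere at least $-C_1J$.
\item[(b)] If $y_J<1/8$, then $\|\nabla(\Phi+\Psi_v)(x)\|\ge3/16$.
\item[(c)] If $y_i<1/16$ for all $i\ge j$, then $\Psi_z$ and its $j$-truncation have the same value and gradient at $x$. If also $u_j\le1/8$, the same is true of $\Phi$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Near a point where some $y_j$ equals $3/16$, the factor $\chi$ vanishes. Near any other point, $\iota$ is constant or remains undefined. This proves the differentiability and lets us treat $\iota$ as fixed when differentiating.

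(a) The function $E=\sum_j\psi(y_j)^2$ satisfies $\|\nabla E\|^2\le CE$, and its Hessian is block diagonal with bounded blocks. The derivatives of $\chi$ vanish unless $E\le1/4$, so $\|\nabla\chi\|$ and $\|\nabla^2\chi\|$ are bounded independently of $J$. The two sums in $\Phi$ are separable over the blocks, with bounded gradient and Hessian in each block. The product rule gives the derivative bounds. The claims about values follow from $p(0)=0$, $R\ge0$ and $H(y_j)\le C_0$.

(b) Write $F=\Phi+\Psi_v=\sum_jR(x_j)-\sum_jH(y_j)-\chi g$, where $g=u_\iota+\omega(u_\iota)(1+y_\iota)$ and $|g|\le3$. For $j\ge1$,
\[
\nabla_{x_j}F=p(x_j)-a_jDp(x_j)w_j,\qquad a_j=H'(y_j)+g\,\partial_{y_j}\chi+\chi\,\omega(u_j)\mathbf 1\{\iota=j\}.
\]
If some $y_j$ lies in $[1/8,1/4]$, then $a_j\ge1$ by the choice of $C_0$, and Lemma~\ref{lem:block} applies to block $j$. Otherwise $\chi=1$ near $x$, and $\iota$ exists and has $y_\iota<1/8$. If $u_\iota>1/4$, then $a_\iota\ge1$, and Lemma~\ref{lem:block} applies to block $\iota$. If $u_\iota\le1/4$, it applies to block $0$, because
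\[
\nabla_{x_0}F=p(x_0)-\big(1+\omega'(u_\iota)(1+y_\iota)\big)Dp(x_0)v_\iota .
\]

(c) Near $x$, the terms $H(y_i)$ and $\psi(y_i)$ with $i\ge j$ vanish both before and after truncation. Hence $\chi$ and $\iota\le j$ are unchanged. The only remaining difference is the last term of $\Phi$ when $\iota=j$. Its value and gradient at $x$ are zero in both versions, since $\omega=\omega'=0$ on $(-\infty,1/8]$.
\end{IEEEproof}

\subsection{The Random Dataset and the Tracing Argument}\label{app:trace}
Assume \eqref{eq:regime}. Put $c_0=1/(48C_1)$ and $C_2=128C_1$. Call $n_g=\lfloor n/2\rfloor$ of the devices \emph{gate devices} and the other $n_d=\lceil n/2\rceil$ \emph{data devices}. Each data device has $m'\in\{1,\dots,m\}$ \emph{active} records, and its other records have zero loss. Let $N=n_dm'$ and $q=m/m'$. We consider choices of $m'$ and of a noise level $\Gamma$ that satisfy
\begin{equation}\label{eq:admissible}
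1\le\Gamma\le\sqrt N,\qquad q\le\bar L/L,\qquad C_2\alpha q\Gamma\le G .
\end{equation}
Set $\nu=c_0\Gamma$, $\lambda=C_2\alpha\Gamma/L$ and $J=\lfloor Q/(C_2^2\Gamma)\rfloor$. If the constant $c$ in \eqref{eq:regime} is small enough, then $\Gamma\le G/\alpha\le Q/C_2^2$. Therefore
\begin{equation}\label{eq:J}
\max\Big\{1,\frac Q{2C_2^2\Gamma}\Big\}\le J\le Q\le\frac{G^2}{\alpha^2}.
\end{equation}

Draw independent standard Gaussian vectors $V_j$ and $Z_{a,j}$ in $\R^{d_0}$, for each $j\le J$ and each active record $a$. Draw the $w_j$ independently and uniformly from the unit sphere. Put
\[
v_j=\frac{V_j}{\|V_j\|},\qquad X_{a,j}=V_j+\nu Z_{a,j},\qquad z_{a,j}=\clip_{2\Gamma}\big(X_{a,j}/\sqrt{d_0}\big).
\]
With $x=\bth/\lambda$, every record of a gate device has loss $32\alpha\lambda(n/n_g)\Phi(x)$, and the active record $a$ has loss $32\alpha\lambda(n/n_d)q\Psi_{z_a}(x)$. Formally, a record is the list of parameters of its loss. Thus $f(\bth)=32\alpha\lambda(\Phi+\Psi_{\bar z})(x)$, where $\bar z=N^{-1}\sum_az_a$.

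By Lemma~\ref{lem:fun}(a), a gate loss is $L$-smooth and has gradient norm at most $96C_1\alpha\sqrt J\le\sqrt{L\Delta}\le G$. An active loss is $qL$-smooth and has gradient norm at most $C_2\alpha q\Gamma\le G$. The objective of a data device is $L$-smooth, since a fraction $1/q$ of its records is active. Assumptions~\ref{as:lip} and~\ref{as:smooth} therefore hold for every draw.

\begin{lemma}\label{lem:trace}
Let $B=\min\{m'rT,NJ\}$. Every $\alpha$-accurate first-order protocol satisfies
\begin{equation}\label{eq:nonprivate}
T\ge J\qquad\text{and}\qquad B\ge c\Gamma^2J .
\end{equation}
If it is also $(\epsilon,\delta)$-private, then
\begin{equation}\label{eq:private}
\epsilon^2\ell_0\,B\min\{N,B\}\ge c\,d\,\Gamma^2J^2 .
\end{equation}
The constant $c$ here does not depend on the constant $C$ in \eqref{eq:regime}, provided the latter is large enough.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Stages.} Devices do not communicate within a round, so we may order the queries of each round with those of the data devices first. For the analysis, we keep a counter that starts at $1$. Just before a query of a gate device is answered, we increase the counter for as long as its value $j$ satisfies $j\le J$ and $u_j>1/8$ at the query point. When the counter leaves $j$, we say that stage $j$ is \emph{completed}, and we let $\hat p_j$ be the vector $p(x_0)$ of that query.

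An active record is \emph{exposed in stage $j$} once its device is selected in a round that begins with the counter at $j$. Let $\mathcal E_j$ be the set of these records. Every round belongs to at most one stage, so
\begin{equation}\label{eq:budget}
\sum_{j=1}^J|\mathcal E_j|\le B .
\end{equation}

For each $j\le J$, define the \emph{$j$-th frozen run} using the same data and coins. In it, the counter is never increased past $j$, and every query is answered with the truncation given by the current counter. We enforce the limits $r,T,M$ in these runs, and extend the protocol arbitrarily to answers that it would never receive. The $j$-th frozen run does not use $w_j$. It uses $V_j$ and the $Z_{a,j}$ only through the vectors $X_{a,j}$ of records already exposed in stage $j$.

\emph{Step 2: A likely event.} Let $\beta=\sqrt{20\ell_0}$. Let $\mathcal G$ be the event that the following hold for every $j$.
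\begin{enumerate}
\item[(i)] $\big|\|V_j\|/\sqrt{d_0}-1\big|\le c_0$, and $\|\sum_{a\in\mathcal E}Z_{a,j}\|\le2\sqrt{|\mathcal E|d_0}$ for every set $\mathcal E$ of active records with $|\mathcal E|\le\Gamma^2$ or $|\mathcal E|=N$.
\item[(ii)] In the $j$-th frozen run, all query points and the output have $y_j<1/16$.
\item[(iii)] At every query of the $j$-th frozen run, the set $\mathcal E$ of records exposed so far in stage $j$ satisfies
\[
\Big\langle\nu V_j-\sum_{a\in\mathcal E}Z_{a,j},\ p(x_0)\Big\rangle\le\beta\sqrt{\nu^2+|\mathcal E|}.
\]
\end{enumerate}
By Gaussian concentration, (i) fails with probability at most $2Je^{-cd_0}+2J(N+1)^{\Gamma^2}e^{-d_0/2}$. Since $w_j$ is independent of the $j$-th frozen run, the standard bound on spherical caps shows that (ii) fails with probability at most $J(M+1)e^{-d_1/512}$.

For (iii), fix $j$, the position of a query in the run, and a set $\mathcal E$. The vector $\nu V_j-\sum_{a\in\mathcal E}Z_{a,j}$ has law $\mathcal N(0,(\nu^2+|\mathcal E|)\mathbf I)$. It is uncorrelated with $(X_{a,j})_{a\in\mathcal E}$ and jointly Gaussian with it, so the two are independent. Consider the event that this query occurs with exposed set $\mathcal E$. That event, and the query point on it, are determined by $(X_{a,j})_{a\in\mathcal E}$ and by variables independent of $(V_j,(Z_{a,j})_a)$. Conditional on that event, the inequality thus fails with probability at most $e^{-\beta^2/2}$. The events for different $\mathcal E$ are disjoint, so (iii) fails with probability at most $JMe^{-\beta^2/2}$. By \eqref{eq:regime} and \eqref{eq:J}, these three bounds give $\Pr[\mathcal G^c]\le1/(16N)$.

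\emph{Step 3: All stages are completed.} On $\mathcal G$, the real run agrees with the $j$-th frozen run up to and including the choice of the query that completes stage $j$. If that stage is never completed, the two runs agree throughout. We prove this by induction over the queries, for all $j$ at once. Suppose that the real counter equals $j\le J$ when a query is answered. By induction, every frozen run $i\ge j$ makes the same query, and its counter also equals $j$. Property (ii) for these runs gives $y_i<1/16$ for all $i\ge j$. For a gate query, the rule for the counter also gives $u_j\le1/8$. By Lemma~\ref{lem:fun}(c), the real answer equals the $j$-truncated answer, which completes the induction.

Under (i), no $z_{a,j}$ is clipped, and $|\bar z-v|\le c_0+2\nu/\sqrt N\le3c_0$. Lemma~\ref{lem:fun}(a) then bounds the initial gap by $32\alpha\lambda C_1J\le\Delta$. Parts (a) and (b) give
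\[
\|\nabla f(\bth)\|\ge32\alpha\big(\tfrac3{16}-3c_0C_1\big)=4\alpha\qquad\text{whenever }y_J<1/8 .
\]
If $\mathcal G$ holds and stage $J$ is not completed, the output is that of the $J$-th frozen run, so its gradient norm is at least $4\alpha$. Property (i) depends only on the draw of the data. Accuracy and Markov's inequality therefore imply
\begin{equation}\label{eq:complete}
\Pr[\mathcal G\text{ holds and some stage is not completed}]\le1/16 .
\end{equation}

\emph{Step 4: Each stage creates correlation.} On $\mathcal G$, a completed stage has $\langle V_j,\hat p_j\rangle\ge\sqrt{d_0}/10$. Since $\beta\le\sqrt{d_0}/20$, property (iii) gives
\begin{equation}\label{eq:corr}
\sum_{a\in\mathcal E_j}\langle Z_{a,j},\hat p_j\rangle\ge\frac{\nu\sqrt{d_0}}{20}-\beta\sqrt{|\mathcal E_j|}.
\end{equation}
If $|\mathcal E_j|\le\Gamma^2$, the left side is at most $2\sqrt{|\mathcal E_j|d_0}$ by (i). In every case, therefore, $|\mathcal E_j|\ge(\nu/60)^2>0$. In particular, some round begins with the counter at $j$. With positive probability, $\mathcal G$ holds and all stages are completed. Together with \eqref{eq:budget}, this proves \eqref{eq:nonprivate}.

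\emph{Step 5: Privacy limits the correlation.} For an active record $a$, let $Z_a=(Z_{a,j})_{j\le J}$. Let $\phi_a\in\R^{Jd_0}$ have $j$-th block $\hat p_j$ if stage $j$ is completed and $a\in\mathcal E_j$, and zero otherwise. For fixed $v$, this vector is a function of the view of the server and the gate devices. This is where we use that participation is visible.

We have $\|\phi_a\|\le\sqrt J$. By \eqref{eq:budget}, $\sum_a\|\phi_a\|^2\le B$, and at most $\min\{N,B\}$ of the $\phi_a$ are non-zero. Hence
\begin{equation}\label{eq:norms}
\sum_a\|\phi_a\|\le\sqrt{B\min\{N,B\}} .
\end{equation}
Let $Y_a$ be $\langle Z_a,\phi_a\rangle$ clipped to the interval $[-\beta\|\phi_a\|,\beta\|\phi_a\|]$. Let $\phi_a'$ be computed from a run in which $Z_a$ is replaced by an independent copy. Then $\phi_a'$ has the law of $\phi_a$ and is independent of $Z_a$.

The replacement changes one record outside the coalition of gate devices. Applying privacy conditionally on all data variables and then averaging, we see that $(Z_a,\phi_a)$ and $(Z_a,\phi_a')$ satisfy the $(\epsilon,\delta)$ inequality for every event. Given $\phi_a'$, the variable $\langle Z_a,\phi_a'\rangle$ is $\mathcal N(0,\|\phi_a'\|^2)$. It follows that
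\begin{equation}\label{eq:clipprob}
\Pr[Y_a\ne\langle Z_a,\phi_a\rangle]\le2e^{1-\beta^2/2}+\delta\le\frac1{8N^2}.
\end{equation}
The variable $Y_a+\beta\|\phi_a\|$ takes values in $[0,2\beta\sqrt J]$. By symmetry, its counterpart for $\phi_a'$ has mean $\beta\E\|\phi_a\|$. Integrating the privacy inequality over its level sets gives
\[
\E Y_a\le(e^\epsilon-1)\beta\,\E\|\phi_a\|+2\beta\sqrt J\,\delta .
\]
Summing over $a$ and using \eqref{eq:norms}, we obtain
\begin{equation}\label{eq:scoreup}
\E\sum_aY_a\le2\epsilon\beta\sqrt{B\min\{N,B\}}+\beta\sqrt J/4 .
\end{equation}

Let $\mathcal G'$ be the event that $\mathcal G$ holds and no $Y_a$ is clipped. By \eqref{eq:clipprob}, it fails with probability at most $1/(4N)$. On $\mathcal G'$, inequalities \eqref{eq:corr} and \eqref{eq:budget} give $\sum_aY_a\ge J'\nu\sqrt{d_0}/20-\beta\sqrt{JB}$, where $J'$ is the number of completed stages. Outside $\mathcal G'$, the sum is at least $-\beta N\sqrt J$. By \eqref{eq:complete}, with probability at least $1/2$ both $\mathcal G'$ holds and $J'=J$. Thus
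\[
\E\sum_aY_a\ge\frac{J\nu\sqrt{d_0}}{40}-\beta\sqrt{JB}-\frac{\beta\sqrt J}4 .
\]
Comparing this with \eqref{eq:scoreup} and using $B\ge1$, we get
\begin{equation}\label{eq:master}
\frac{J\nu\sqrt{d_0}}{40}\le2\beta\sqrt B\,\Big(\epsilon\sqrt{\min\{N,B\}}+\sqrt J\Big).
\end{equation}
Suppose that $\epsilon^2\min\{N,B\}<J$. Then \eqref{eq:master}, \eqref{eq:regime} and \eqref{eq:J} give $B\ge J\nu^2d_0/(160\beta)^2\ge J^2/\epsilon^2$. Since $B\le NJ$, both $N$ and $B$ are then at least $J/\epsilon^2$, a contradiction. So the first term in the parentheses of \eqref{eq:master} is at least the second, and squaring proves \eqref{eq:private}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{IEEEproof}
We apply Lemma~\ref{lem:trace} three times, recalling that $\rho=\epsilon^2\ell_0$ and $J\ge cQ/\Gamma$. Let $q_*=\min\{m,\bar L/L,G/(C_2\alpha)\}$, which is at least $1$ by \eqref{eq:regime}. In the first two applications, take $m'=\lceil m/q_*\rceil$. Then $q_*/2\le q\le q_*$, so $q\ge c\kappa/\alpha$.

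First take $\Gamma=1$, which satisfies \eqref{eq:admissible}. Inequality \eqref{eq:nonprivate} gives $T\ge cQ$. Since $B\le m'rT$ and $N\le m'n$, inequality \eqref{eq:private} gives
\[
rT\min\{n,rT\}\ge c\,\frac{dQ^2q^2}{m^2\rho}\ge cW^2 .
\]
Hence $rT\ge c(W+W^2/n)$.

Next take $\Gamma=\min\{\sqrt N,G/(C_2\alpha q)\}$, which also satisfies \eqref{eq:admissible}. Using $B\le NJ$ in \eqref{eq:private}, we get $\rho N^2\ge cd\,\Gamma Q$. If $\Gamma=\sqrt N$, then $\Gamma\le G/\alpha\le Q$ implies $cd\le\rho\Gamma^3/Q\le\ell_0G^2/\alpha^2$. This contradicts \eqref{eq:regime} when its constant $C$ is large. Hence $\Gamma=G/(C_2\alpha q)$, and $N\le nm/q$ yields
\[
\rho n^2m^2\ge c\,\frac{dQGq}\alpha\ge c\,\frac{dL\Delta G\kappa}{\alpha^4}.
\]
This is the claimed bound on $\alpha$.

Finally, let each data device hold a single vector $z_a$, and give all $m$ of its records the loss $32\alpha\lambda(n/n_d)\Psi_{z_a}(x)$. Take $\Gamma=\min\{\sqrt{n_d},G/(C_2\alpha)\}$. The verification of the assumptions and Steps 1--4 do not use privacy, and they apply unchanged with $N=n_d$ and with both $m'$ and $q$ replaced by $1$. Thus \eqref{eq:nonprivate} gives $rT\ge c\Gamma^2J\ge cQ\Gamma_*$. Averaging the lower bounds on $T$ completes the proof.
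\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{fedavg} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{secagg} K. Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{ACM CCS}, 2017.
\bibitem{hu} R. Hu, Y. Guo, and Y. Gong, ``Concentrated differentially private and utility preserving federated learning,'' arXiv:2003.13761, 2020.
\bibitem{zhang} J. Zhang, K. Zheng, W. Mou, and L. Wang, ``Efficient private ERM for smooth objectives,'' in \emph{IJCAI}, 2017.
\bibitem{wang} D. Wang, M. Ye, and J. Xu, ``Differentially private empirical risk minimization revisited: Faster and more general,'' in \emph{NeurIPS}, 2017.
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, and E. Ullah, ``Faster rates of convergence to stationary points in differentially private optimization,'' in \emph{ICML}, 2023.
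\bibitem{tran} H. Tran and A. Cutkosky, ``Momentum aggregation for private non-convex ERM,'' in \emph{NeurIPS}, 2022.
\bibitem{diff2} T. Murata and T. Suzuki, ``DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning,'' in \emph{ICML}, 2023.
\bibitem{lowyfl} A. Lowy, A. Ghafelebashi, and M. Razaviyayn, ``Private non-convex federated learning without a trusted server,'' in \emph{AISTATS}, 2023.
\bibitem{dworkroth} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, 2014.
\bibitem{bun} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{TCC}, 2016.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{NeurIPS}, 2018.
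\bibitem{luw} A. Lowy, J. Ullman, and S. J. Wright, ``How to make the gradients small privately: Improved rates for differentially private non-convex optimization,'' in \emph{ICML}, 2024.
\bibitem{reshef} R. Reshef and K. Y. Levy, ``Privacy-preserving federated convex optimization: Balancing partial-participation and efficiency via noise cancellation,'' arXiv:2506.02563, 2025.
\bibitem{hasircioglu} B. Hasircioglu and D. G\"und\"uz, ``Privacy amplification via random participation in federated learning,'' arXiv:2205.01556, 2022.
\bibitem{talwar} K. Talwar \emph{et al.}, ``Samplable anonymous aggregation for private federated data analysis,'' arXiv:2307.15017, 2023.
\bibitem{menart} M. Menart and A. Nikolov, ``On the gradient complexity of private optimization with private oracles,'' arXiv:2511.13999, 2025.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, ``Towards optimal communication complexity in distributed non-convex optimization,'' in \emph{NeurIPS}, 2022.
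\bibitem{cheng} Z. Cheng, X. Huang, P. Wu, and K. Yuan, ``Momentum benefits non-IID federated learning simply and provably,'' in \emph{ICLR}, 2024.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, 2020.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol.~199, 2023.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia, ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' arXiv:2609.00045, 2026.
\bibitem{dnpr} C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, ``Differential privacy under continual observation,'' in \emph{STOC}, 2010.
\bibitem{chan} T.-H. H. Chan, E. Shi, and D. Song, ``Private and continual release of statistics,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol.~14, 2011.
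\bibitem{asi} H. Asi, V. Feldman, T. Koren, and K. Talwar, ``Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry,'' in \emph{ICML}, 2021.
\bibitem{fedbuff} J. Nguyen \emph{et al.}, ``Federated learning with buffered asynchronous aggregation,'' in \emph{AISTATS}, 2022.
\bibitem{arjevanishamir} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{buv} M. Bun, J. Ullman, and S. Vadhan, ``Fingerprinting codes and the price of approximate differential privacy,'' in \emph{STOC}, 2014.
\bibitem{dssuv} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, ``Robust traceability from trace amounts,'' in \emph{FOCS}, 2015.
\end{thebibliography}
\end{document}
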